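# Alternation in the Conic Blackwell Algorithm: Counterexamples and Tight Convergence Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Conic Blackwell Algorithm⁺ (CBA⁺) solves convex-concave saddle-point problems at the rate $O(1/\sqrt T)$ without step sizes. In practice it is run with alternation, where this guarantee is known only for objectives that are linear in one variable. We show that the guarantee does not extend to general objectives. On an explicit strongly convex-concave cubic in four variables, and on every small perturbation of it, suitable starting points keep the duality gap above $1/100$ for arbitrarily many iterations. On one continuously differentiable function of two variables, with one starting point, the gap is not $O(1/\sqrt T)$. We also prove that every run converges at the rate $O(\sqrt{\log T/T})$, that this order is optimal, and we determine the worst-case gap at a given horizon up to absolute constants.

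## 1 Introduction

This paper concerns the saddle-point problem
$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}F(x,y),\tag{1}$$
with $F$ convex in $x$ and concave in $y$, and with compact convex decision sets in Euclidean spaces.

**Conic Blackwell Algorithm.** A standard approach to (1) lets two regret minimizers play against each other and averages their decisions. Building on a reduction of Abernethy, Bartlett and Hazan [1], Grand-Clément and Kroer [4] introduced CBA⁺, which carries the ideas of regret matching⁺ (RM⁺, [12]) from the simplex to general sets. It has no step size, and it is *scale-free*: multiplying all losses by a positive number leaves its decisions unchanged. With simultaneous updates and linear averaging, its duality gap is $O(\kappa L/\sqrt T)$ from every starting point, where $\kappa$ bounds the decisions and $L$ the subgradients.

**Alternation.** The strong empirical performance reported in [4] relies on *alternation*, in which the players update in turn. Burch, Moravčík and Schmid [2] proved that RM⁺ keeps its guarantee under alternation in zero-sum games. Whether CBA⁺ does so is left open in [4, Section 4.1]. The journal version [5, Theorem 3.6] gives a positive answer when $F$ is linear in one variable, and shows that alternation then improves the bound.

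**Our contributions.** We settle the general case, where the answer is negative.

- *There is no uniform rate, even on one smooth problem.* On a well-conditioned cubic over two discs, the worst gap over starting points does not tend to zero. The same holds on an open set of problems (Theorem 3.1). The reason is that alternating CBA⁺ can follow best-response dynamics backwards in time.
- *The cost of alternation can be computed exactly.* It is governed by the logarithm of the first nonzero aggregate payoff and by the strength of the coupling between the players. We give matching upper and lower bounds (Theorems 3.2 and 3.3).
- *The rate also fails along a single run.* Every run has gap $O(\sqrt{\log T/T})$, and no smaller order is valid, already on $[-1,1]^2$ (Theorem 3.4). If $F$ is smooth, every run has gap $O(1/\sqrt T)$, with a constant that must depend on the starting point.

A one-line change to CBA⁺ restores the uniform guarantee (Proposition 3.5).

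We close with a note on the benefits of alternation. Recent work obtains faster rates from it for gradient descent-ascent in matrix games [9], and studies it through alternating regret [7, 13]. Alternating regret matching and counterfactual regret minimization are studied in [8, 11]. Our counterexamples use objectives that are nonlinear in both variables. They do not conflict with these results or with the experiments of [4], whose objectives are linear in at least one variable.

## 2 Game setup and alternation

All norms are Euclidean. Every point of $\mathcal X$ and $\mathcal Y$ has norm at most $\kappa$. The function $F$ is $L$-Lipschitz in each argument, and the observed subgradients have norm at most $L$. When $F$ is differentiable, the players observe its gradients.

The *coupling constant* of $F$ is the least $\beta\in[0,\infty]$ such that
$$|F(x,y)-F(x',y)-F(x,y')+F(x',y')|\le\beta\,\|x-x'\|\,\|y-y'\|$$
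for all $x\neq x'$ and $y\neq y'$. It is finite when $F$ has a Lipschitz gradient.

**Details on CBA⁺.** Let $\kappa_{\mathcal X}=\max_{x\in\mathcal X}\|x\|>0$ and $\mathcal C=\operatorname{cone}(\{\kappa_{\mathcal X}\}\times\mathcal X)$, and let $\pi_{\mathcal C}$ be the projection onto $\mathcal C$. The algorithm starts from $x_1\in\mathcal X$ and $u_0=0$. On observing the loss $f_t$, it sets
$$v_t=\big(\langle f_t,x_t\rangle/\kappa_{\mathcal X},\,-f_t\big),\qquad u_t=(\tilde u_t,\hat u_t)=\pi_{\mathcal C}(u_{t-1}+v_t),\qquad x_{t+1}=\kappa_{\mathcal X}\,\hat u_t/\tilde u_t,\tag{2}$$
with $x_{t+1}=x_1$ if $u_t=0$.

This is Algorithm 1 of [4] with uniform payoff weights, written with sums instead of averages. The pseudocode in [4] omits the projection at $t=1$, which can make $x_2$ infeasible. We project at every step, as the accompanying text prescribes.

**Alternation.** Both players run (2), each on their own set. At iteration $t$:

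1. The $x$-player observes $f_t\in\partial_xF(x_t,y_t)$ and computes $x_{t+1}$.
2. The $y$-player observes $g_t\in\partial_yF(x_{t+1},y_t)$ and computes $y_{t+1}$ from the loss $-g_t$.

With $S_T=T(T+1)/2$, the linear averages and their duality gap are
$$(\bar x_T,\bar y_T)=\frac1{S_T}\sum_{t=1}^Tt\,(x_t,y_t),\qquad \operatorname{gap}_T=\max_{y\in\mathcal Y}F(\bar x_T,y)-\min_{x\in\mathcal X}F(x,\bar y_T).$$

The *initial scale* $\rho$ of a run is the smallest nonzero norm among the vectors $u_t$ of the two players. These norms never decrease (Lemma B.1), so $\rho$ is attained at one player's first nonzero $u_t$. We ignore the trivial case in which all $u_t$ vanish, where $(x_1,y_1)$ is a saddle point.

## 3 Convergence of alternating CBA⁺

Our first result rules out every convergence bound that depends only on $(F,\mathcal X,\mathcal Y)$. Let $\mathcal X=\mathcal Y$ be the unit disc in $\mathbb R^2$, let $A=\operatorname{diag}(\frac43,\frac34)$, and define
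$$F_0(x,y)=\tfrac12\langle x,Ax\rangle-\langle x,y\rangle-q(y),\qquad q(a,b)=\frac{a^3}{12}+\frac{3a^2}8-\frac{4a}{25}+\frac{b^2}3-\frac{3b}5.$$
On $\mathcal X\times\mathcal Y$, the eigenvalues of $\nabla_{xx}F_0$ and $-\nabla_{yy}F_0$ lie in $[\frac14,\frac43]$. We measure $C^2$ distances on the product of two discs of radius $5/4$.

**Theorem 3.1.** *There is a $C^2$ neighborhood of $F_0$ with the following property. For every $F$ in it and every $N\ge100$, there is a nonempty open set of starting points $(x_1,y_1)$ from which alternating CBA⁺ satisfies*
$$\operatorname{gap}_T>1/100\qquad\text{for all }100\le T\le N.$$

The proof is in Appendix C. Each individual run does converge, as the next theorem shows. Its proof is in Appendix B.

**Theorem 3.2.** *Let $\Lambda=\min\{T,\ \log(2eL^2T/\rho^2)\}$. Every run of alternating CBA⁺ satisfies*
$$\operatorname{gap}_T\le\frac{22\kappa L}{\sqrt T}+\min\Big\{4\kappa L\sqrt{\frac\Lambda T},\ \ 8\beta\kappa^2\,\frac\Lambda T\Big\}.$$

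Along a fixed run, $\Lambda=O(\log T)$. The gap is therefore $O(\sqrt{\log T/T})$ in general, and $O(1/\sqrt T)$ when $\beta<\infty$. The theorem also shows that the starting points of Theorem 3.1 are delicate, since they must have $\rho\le e^{-\Omega(N)}$.

Every term in this bound is necessary. By rescaling, we may take $\kappa=L=1$. Let $G(T,\rho,\beta)$ be the supremum of $\operatorname{gap}_T$ over all such problems with coupling constant at most $\beta$, and over all their runs with initial scale at least $\rho$.

**Theorem 3.3.** *For $T\ge11$, $\rho\in(0,\frac12]$ and $\beta\in[0,\infty]$,*
$$G(T,\rho,\beta)=\Theta\Big(\frac1{\sqrt T}+\min\Big\{\sqrt{\frac\Lambda T},\ \frac{\beta\Lambda}T\Big\}\Big),\qquad\Lambda=\min\{T,\ \log(2eT/\rho^2)\},$$
*with absolute implied constants.*

The instances in Theorem 3.3 depend on the horizon. The logarithm is also needed for a fixed problem and a fixed starting point.

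**Theorem 3.4.** *Let $\psi(T)>0$ tend to zero, however slowly. There is a continuously differentiable convex-concave $F$ on $[-1,1]^2$ such that alternating CBA⁺, started at $(-1,-1)$, satisfies*
$$\operatorname{gap}_T\ge\psi(T)\sqrt{\frac{\log T}T}\qquad\text{for infinitely many }T.$$

Both theorems are proved in Appendix D. Taking $\psi(T)=(\log T)^{-1/4}$ gives a run whose gap is not $O(1/\sqrt T)$. One cannot replace "infinitely many" by "all large" (Remark B.2).

On $[-1,1]$, the cone $\mathcal C$ is generated by the orthogonal vectors $(1,1)$ and $(1,-1)$, so (2) is exactly RM⁺ with two actions. Theorem 3.4 therefore also shows that the guarantee of [2] for RM⁺ does not extend to convex-concave objectives.

### 3.1 Restoring the guarantee

It suffices to stabilize one player, and this needs no parameter.

**Proposition 3.5.** *Suppose that, just before applying (2), the $x$-player replaces $u_{t-1}$ by the nonnegative multiple of $(\kappa_{\mathcal X},x_t)$ with norm $\max\{\|u_{t-1}\|,\sqrt t\,\|f_t\|\}$. The resulting alternating algorithm is scale-free, and $\operatorname{gap}_T\le19\kappa L/\sqrt T$ from every starting point.*

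The proof is in Appendix B.

## 4 Hard instances

Our counterexamples choose a trajectory first, and then make the gradients of $F$ equal the losses that produce it. The following lemma gives those losses. It is proved in Appendix C.

**Lemma 4.1 (Steering).** *Let $\mathcal X$ be the unit ball of $\mathbb R^n$. Let $p_1,p_2,\dots\in\mathcal X$ satisfy $p_1\ne p_2$, $\|p_2\|=1$, and $\|p_t\|<1$ for $t\ge3$. For any $c_1>0$, define*
$$f_1=\frac{-2c_1p_2}{1-\langle p_1,p_2\rangle},\qquad c_t=c_{t-1}\frac{1+\|p_t\|^2}{1+\langle p_t,p_{t+1}\rangle},\qquad f_t=c_{t-1}p_t-c_tp_{t+1}\quad(t\ge2).\tag{3}$$
*Started at $p_1$ and given these losses, CBA⁺ plays $x_t=p_t$ and has $u_t=c_t(1,p_{t+1})$ for all $t\ge1$.*

### 4.1 Best responses in reverse

The losses in (3) are proportional to $c_1$, so arbitrarily small gradients can drive a finite trajectory. In the limit $c_1\to0$, alternation requires only
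$$\nabla_xF(x_t,y_t)=0,\qquad\nabla_yF(x_{t+1},y_t)=0.\tag{4}$$
Thus $y_t$ is a best response to $x_{t+1}$, and $x_t$ is a best response to $y_t$. These are the best-response dynamics with time reversed, and they can cycle. With simultaneous updates, both gradients would vanish at the same point, which would then be a saddle point.

**Lemma 4.2 (Shadowing).** *Let $\mathcal X=\mathcal Y$ be the unit ball of $\mathbb R^n$, and let $F$ be $C^2$ near $\mathcal X\times\mathcal Y$, with $\nabla_{xx}F$, $\nabla_{yy}F$ and $\nabla_{xy}F$ invertible. Let $(x_t^*,y_t^*)_{t\ge1}$ satisfy (4), with $x_2^*,y_2^*$ on the unit sphere and all other points in the open ball. Suppose that $x_2^*$ and $J^\top y_2^*$ are linearly independent, where $J=-(\nabla_{xy}F)^{-1}\nabla_{xx}F$ at $(x_2^*,y_2^*)$.*

*Then for every $N\ge2$ and $\eta>0$, there is a nonempty open set of starting points from which alternating CBA⁺ stays within $\eta$ of $(x_t^*,y_t^*)$ for all $t\le N$.*

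Here $\nabla_{xy}F$ is the Jacobian of $\nabla_xF$ with respect to $y$. For $F_0$, the recursion (4) has an attracting cycle of period two. The cubic term moves the saddle point away from the midpoint of this cycle, so averaging does not help.

### 4.2 Spirals

For Theorems 3.3 and 3.4, both players oscillate asymmetrically around the saddle point with amplitude of order $\delta$. Their averages then stay at distance of order $\delta$ from it. A coupling of strength $\lambda$ turns this into a gap of order $\lambda\delta^2$, and the Lipschitz bound allows $\lambda$ up to order $1/\delta$.

By (3), $T$ such steps multiply $c_t$ by $e^{\Theta(T\delta^2)}$. The required gradients remain those of a convex-concave function as long as $c_t$ is small relative to $\lambda$. This allows $T\delta^2$ to be of order $\Lambda$. Nesting infinitely many spirals gives the single function of Theorem 3.4.

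## 5 Conclusion

Alternation preserves the convergence of each run of CBA⁺, but it destroys the uniform guarantee, and without smoothness it costs a factor $\sqrt{\log T}$. Our lower bounds rely on carefully chosen starting points, so the rate from a random start is a natural next question. We have not tested whether the safeguard of Proposition 3.5 preserves the empirical speed of CBA⁺.

## A Comparison to [2], [3] and [5]

Under alternation, the duality gap is bounded by the two regrets plus a weighted sum of the terms
$$e_t=F(x_{t+1},y_t)-F(x_t,y_t).$$
This decomposition comes from [2] and [5, Theorem 3.5]. Both works use linearity to show that the extra sum has a favorable sign. We instead bound it through the movement of the iterates, and show that the resulting loss appears in the actual gap. The regret bounds of [4, 5, 6] hold on all our examples.

Farina et al. [3] identified small aggregate payoffs as the source of instability of RM⁺, and stabilized it by keeping the payoffs away from the origin. Proposition 3.5 is a scale-free use of their idea. Monotonicity of the payoff norm is known for RM⁺ [14, Lemma 3.1], and the logarithmic summation in (7) below is standard in analyses of AdaGrad.

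## B Proofs of Theorem 3.2 and Proposition 3.5

**Notation and basic properties.** Consider one player. Write $r_t=\|u_t\|$ and $w_t=(\kappa_{\mathcal X},x_t)$, and let $\alpha_t$ be the angle between $w_t$ and $w_{t+1}$. By Cauchy–Schwarz, any two vectors of $\mathcal C$ have a nonnegative inner product.

**Lemma B.1.** *For every loss sequence:*

1. $r_{t-1}\le r_t\cos\alpha_t$ *and* $r_t^2\le r_{t-1}^2+2\|f_t\|^2$. *In particular, $r_t$ is nondecreasing and $r_t\le L\sqrt{2t}$.*
2. $\sum_{t=1}^Tt\langle f_t,x_t-x\rangle\le\sqrt2\,\kappa Tr_T$ *for all $x\in\mathcal X$.*
3. $\|x_{t+1}-x_t\|^2\le4\kappa^2(1-r_{t-1}^2/r_t^2)$ *if $r_t>0$, and $x_{t+1}=x_t$ otherwise.*
4. $\langle f_{t+1},x_{t+1}-x_t\rangle\le\sqrt2\,\kappa\,(r_{t+1}-r_{t-1})$.

*Proof.* By Moreau's decomposition, $u_{t-1}+v_t-u_t$ lies in the polar cone of $\mathcal C$. Hence, for $x\in\mathcal X$ and $w=(\kappa_{\mathcal X},x)$,
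$$\langle f_t,x_t-x\rangle=\langle v_t,w\rangle\le\langle u_t-u_{t-1},w\rangle.\tag{5}$$
Recall also that $u_{t-1}$ is a nonnegative multiple of $w_t$.

1. Taking $x=x_t$ in (5) gives $0\le r_t\cos\alpha_t-r_{t-1}$. The second inequality holds because $v_t\perp u_{t-1}$, $\|v_t\|^2\le2\|f_t\|^2$, and $\pi_{\mathcal C}$ does not increase norms.

2. This is the argument of [4]. By (5), the sum is at most $T\langle u_T,w\rangle-\sum_{t<T}\langle u_t,w\rangle\le Tr_T\|w\|$.

3. Let $d=x_{t+1}-x_t$. The vectors $w_{t+1}$ and $(0,d)$ have the same distance to the line $\mathbb Rw_t$. Therefore
$$2\kappa^2\sin^2\alpha_t\ge\|d\|^2-\frac{\langle d,x_t\rangle^2}{\kappa_{\mathcal X}^2+\|x_t\|^2}\ge\frac{\|d\|^2}2.$$
Now apply Statement 1. If $r_t=0$, then $r_{t-1}=0$ and $x_t=x_{t+1}=x_1$.

4. Apply (5) at time $t+1$ with $x=x_t$. Its right side is at most $\|w_t\|(r_{t+1}-r_t\cos\alpha_t)$, and Statement 1 finishes the proof. ∎

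**Proof of Theorem 3.2.** Convexity and concavity give, for all $x,y$,
$$F(x_{t+1},y)-F(x,y_t)\le\langle g_t,y-y_t\rangle+e_t+\langle f_t,x_t-x\rangle.$$
The shifted average $S_T^{-1}\sum_tt\,x_{t+1}$ is within $2\kappa T/S_T$ of $\bar x_T$, because $\sum_{t\le T}t(x_{t+1}-x_t)=\sum_{t\le T}(x_{T+1}-x_t)$. Jensen's inequality and Statement 2, applied to both players, yield
$$\operatorname{gap}_T\le\frac2T\Big(2\kappa L+\sqrt2\,\kappa\,(r_T^x+r_T^y)\Big)+\frac1{S_T}\sum_{t=1}^Tt\,e_t.\tag{6}$$
By Statement 1, the first term is at most $12\kappa L/\sqrt T$.

In Statement 3, the factor $1-r_{t-1}^2/r_t^2$ is at most $1$. Once $r_{t-1}>0$, it is also at most $\log(r_t^2/r_{t-1}^2)$. Summing gives
$$\sum_{t=1}^T\|x_{t+1}-x_t\|^2\le4\kappa^2\Lambda,\tag{7}$$
and likewise for $y$. Since $e_t\le L\|x_{t+1}-x_t\|$, Cauchy–Schwarz bounds the last term of (6) by $4\kappa L\sqrt{\Lambda/T}$.

If $\beta<\infty$, we can instead use convexity at $(x_{t+1},y_{t+1})$:
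$$\begin{aligned}e_t&\le F(x_{t+1},y_{t+1})-F(x_t,y_{t+1})+\beta\|x_{t+1}-x_t\|\,\|y_{t+1}-y_t\|\\&\le\langle f_{t+1},x_{t+1}-x_t\rangle+\beta\|x_{t+1}-x_t\|\,\|y_{t+1}-y_t\|.\end{aligned}$$
By Statement 4 and (7), the last term of (6) is then at most
$$\frac2T\Big(\sqrt2\,\kappa\,(r_{T+1}^x+r_T^x)+4\beta\kappa^2\Lambda\Big)\le\frac{10\kappa L}{\sqrt T}+\frac{8\beta\kappa^2\Lambda}T.\qquad∎$$

**Remark B.2.** By (6) and Cauchy–Schwarz,
$$T\operatorname{gap}_T^2=O\Big(\kappa^2L^2+L^2\sum_{t\le T}(t/T)^2\|x_{t+1}-x_t\|^2\Big).$$
Summing over $T=2^k$ and using (7) gives $\sum_{k\le m}2^k\operatorname{gap}_{2^k}^2=O(m)$ on every fixed run. Hence $\liminf_T\sqrt T\operatorname{gap}_T<\infty$.

**Proof of Proposition 3.5.** The modified update is positively homogeneous in the losses, so it is scale-free. Let $b_t=\max\{r_{t-1},\sqrt t\,\|f_t\|\}$.

The replacement adds an element of $\mathcal C$ to $u_{t-1}$, so (5), Statement 2 and (6) remain valid. The inequalities in Statements 1 and 3 that involve $r_{t-1}$ hold with $b_t$ in its place. Induction then gives $r_t^2\le3L^2t$, and Statement 3 gives $\|x_{t+1}-x_t\|^2\le8\kappa^2/t$. The two terms of (6) are thus at most $13\kappa L/\sqrt T$ and $6\kappa L/\sqrt T$. ∎

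## C Proof of Theorem 3.1

**Proof of Lemma 4.1.** Let $s=\langle p_1,p_2\rangle\in[-1,1)$. Then
$$v_1=c_1(1,p_2)+c_1\frac{1+s}{1-s}\,(-1,p_2).$$
The first summand lies in $\mathcal C$, the second lies in its polar, and the two are orthogonal. Hence $u_1=c_1(1,p_2)$.

For $t\ge2$, the recursion for $c_t$ says exactly that $\langle f_t,p_t\rangle=c_t-c_{t-1}$. By induction, $u_{t-1}+v_t=c_t(1,p_{t+1})$, which already lies in $\mathcal C$. ∎

**Proof of Lemma 4.2.** Let $\mathbf x=(x_1,\dots,x_{N+1})$ and $\mathbf y=(y_1,\dots,y_{N+1})$ be unknowns. Write $f_t(\mathbf x)$ for the formulas (3) with $c_1=1$ and $p_t=x_t$. These formulas are smooth near $\mathbf x^*$ and near $\mathbf y^*$. Consider the system
$$\begin{aligned}\nabla_xF(x_t,y_t)&=\varepsilon f_t(\mathbf x),&&1\le t\le N,\\-\nabla_yF(x_{t+1},y_t)&=\varepsilon f_t(\mathbf y),&&1\le t\le N,\\\|x_2\|^2=\|y_2\|^2&=1.\end{aligned}\tag{8}$$
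For $\varepsilon=0$, it is solved by $(\mathbf x^*,\mathbf y^*)$. Its Jacobian in $(\mathbf x,\mathbf y)$ at this solution is surjective, because the linearized system can be solved for any right side in three steps.

- The first equation at $t=2$ gives $dy_2=J\,dx_2$ plus a known vector. The two sphere equations then prescribe $\langle x_2^*,dx_2\rangle$ and $\langle J^\top y_2^*,dx_2\rangle$. They are solvable by linear independence.
- Invertibility of $\nabla_{xy}F$ determines $dx_3,dy_3,\dots,dx_{N+1}$ in turn.
- The second equation at $t=1$ determines $dy_1$, since $\nabla_{yy}F$ is invertible. The first then determines $dx_1$, since $\nabla_{xx}F$ is invertible.

By the implicit function theorem, (8) has solutions for all small $\varepsilon>0$, and they converge to $(\mathbf x^*,\mathbf y^*)$. For small $\varepsilon$, all their points other than $x_2,y_2$ lie in the open ball.

Start alternating CBA⁺ at the pair $(x_1,y_1)$ of such a solution. By (8) and induction, each player observes the losses of Lemma 4.1 with $c_1=\varepsilon$, so the run follows $(\mathbf x,\mathbf y)$ exactly. The vectors $u_1,\dots,u_N$ are nonzero, so these iterates depend continuously on the starting point nearby. This gives the open set. ∎

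**The trajectory for $F_0$.** For $F_0$, the equations (4) read $y_t=Ax_t$ and $x_{t+1}=-\nabla q(y_t)$, where
$$\nabla q(a,b)=\Big(\frac{a^2}4+\frac{3a}4-\frac4{25},\ \frac{2b}3-\frac35\Big).$$
They are solved by
$$x_t^*=\Big(\tfrac35(-1)^t,\ \tfrac25+\tfrac85\big(-\tfrac12\big)^t\Big),\qquad y_t^*=\Big(\tfrac45(-1)^t,\ \tfrac3{10}+\tfrac65\big(-\tfrac12\big)^t\Big).$$
Here $x_2^*=(\frac35,\frac45)$ and $y_2^*=(\frac45,\frac35)$, and every other point has norm at most $0.9$. Moreover $J=A$, and $Ay_2^*=(\frac{16}{15},\frac9{20})$ is not parallel to $x_2^*$. So Lemma 4.2 applies.

**Its duality gap.** Let $T\ge100$ and $m=S_T^{-1}\sum_{t\le T}(-1)^tt$, so that $|m|\le1/T\le0.01$. The averages $\bar x,\bar y$ of this trajectory have first coordinates $\frac35m$ and $\frac45m$. At $(\bar x,\bar y)$, the derivative of $F_0$ in the first coordinate of $y$ is
$$\tfrac4{25}-\tfrac65m-\tfrac4{25}m^2\ge0.147.$$
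The second coordinate of $\bar y$ is at most $\frac35$ in absolute value, so $y'=\bar y+(0.2,0)$ is feasible. On the segment from $\bar y$ to $y'$ we have $\partial_a^2q\le0.86$. The gap of $(\bar x,\bar y)$ is therefore at least
$$F_0(\bar x,y')-F_0(\bar x,\bar y)\ge0.2\cdot0.147-\tfrac12\cdot0.86\cdot0.2^2>0.012.$$

The gap is Lipschitz in the point, and in $F$ for the uniform norm. So there is $\eta>0$ such that, for all $F$ close enough to $F_0$, every trajectory within $2\eta$ of $(x_t^*,y_t^*)_{t\le N}$ has $\operatorname{gap}_T>0.01$ for $100\le T\le N$. Lemma 4.2 now proves the theorem for $F_0$.

**Perturbations.** It remains to show that every $F$ close enough to $F_0$ has an infinite trajectory that satisfies the hypotheses of Lemma 4.2 and stays within $\eta$ of $(x_t^*,y_t^*)$.

Since $\nabla_{xy}F_0=-I$, the equations (4) can be solved as $y_t=Y_F(x_t)$ and $x_{t+1}=R_F(x_t)$ on a fixed neighborhood of the closure of $\{x_t^*:t\ge2\}$. As $F\to F_0$ in $C^2$, these maps converge in $C^1$ to $Y_{F_0}$ and $R_{F_0}$.

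The even-indexed points $x_t^*$ converge to $(\frac35,\frac25)$. This is a fixed point of $R_{F_0}\circ R_{F_0}$, with Jacobian $\operatorname{diag}(\frac{161}{225},\frac14)$. Hence any sufficiently small closed ball around it is mapped into itself by $R_F\circ R_F$, for all $F$ close enough to $F_0$. The sequence $x_t^*$ enters the interior of this ball at a finite even time. It follows that the entire forward trajectory of $x_2$ under $F$ stays within $\eta$ of $(x_t^*,y_t^*)$, provided $(F,x_2)$ is close enough to $(F_0,x_2^*)$.

For $F=F_0$, the map $x\mapsto(\|x\|^2,\|Y_F(x)\|^2)$ has an invertible Jacobian at $x_2^*$, with rows $2x_2^*$ and $2Ay_2^*$. We can therefore choose $x_2$ near $x_2^*$ with $\|x_2\|=\|Y_F(x_2)\|=1$. Finally, invertibility of $\nabla_{yy}F$ and $\nabla_{xx}F$ lets us solve (4) at $t=1$ for $y_1$ near $y_1^*$ and then for $x_1$ near $x_1^*$. The remaining hypotheses of Lemma 4.2 persist under small perturbations, and the neighborhood of $F_0$ does not depend on $N$. ∎

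## D Proofs of Theorems 3.3 and 3.4

### D.1 Building blocks

**A Lipschitz coupling.** We need a function that is bilinear near the origin and has small gradients everywhere.

**Lemma D.1.** *For each $\sigma>0$, there is a $C^1$ convex-concave function $K_\sigma$ on $\mathbb R^2$ such that:*

1. $K_\sigma(x,y)=-xy$ *on $[-\sigma,\sigma]^2$. Its coupling constant is at most $1$, and its partial derivatives are bounded by $3\sigma/2$.*
2. $\partial_xK_\sigma=\frac{3\sigma}2\operatorname{sgn}x$ *when $|x|\ge2\sigma$, and* $\partial_yK_\sigma=-\frac{3\sigma}2\operatorname{sgn}y$ *when $|y|\ge2\sigma$.*
3. $K_\sigma(z,0)-K_\sigma(z,z)\ge\min\{|z|,\sigma\}^2$.

*Proof.* Let $\chi(0)=H(0)=0$, with
$$\chi'(x)=\min\{1,(2-|x|)_+\},\qquad H'(x)=\tfrac32(1-\chi'(x))\operatorname{sgn}x.$$
Then $|\chi|\le\frac32$ and $H\ge0$. Set $K_1(x,y)=-\chi(x)\chi(y)+H(x)-H(y)$ and $K_\sigma(x,y)=\sigma^2K_1(x/\sigma,y/\sigma)$. We have
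$$\partial_xK_1=\begin{cases}\frac32-\chi'(x)\big(\frac32+\chi(y)\big),&x\ge0,\\[2pt]-\frac32+\chi'(x)\big(\frac32-\chi(y)\big),&x\le0.\end{cases}$$
This is continuous, nondecreasing in $x$, and bounded by $\frac32$. The same computation applies to $-\partial_yK_1$. The coupling bound holds because $\chi$ is $1$-Lipschitz. Statement 3 follows from $K_1(z,0)-K_1(z,z)=\chi(z)^2+H(z)$. ∎

**The spiral.** For $t\le T$, define
$$s_t(\delta,T)=\frac\delta8\Big(2-\frac tT\Big)\big(1+3(-1)^t\big).$$
The even terms lie in $[\delta/2,\delta]$, the odd terms lie in $[-\delta/2,-\delta/4]$, and $|s_t|-|s_{t+2}|\ge\delta/(2T)$. The numbers $t(2-t/T)$ increase with $t$ and lie in $[t,T]$, so their alternating sums are at most $T$ in absolute value. Hence, for $T'<T$,
$$\sum_{t=T'+1}^Tt\,s_t(\delta,T)\ge\frac\delta8\,(S_T-S_{T'}-3T).\tag{9}$$

For scalar decisions $z_t=(-1)^ta_t$ with $a_t>0$, the formulas (3) for $t\ge2$ become
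$$c_t=c_{t-1}\frac{1+a_t^2}{1-a_ta_{t+1}},\qquad f_t=(-1)^t\varphi_t,\qquad\varphi_t=c_{t-1}a_t+c_ta_{t+1}.\tag{10}$$
When $p_1=-p_2$, the formula $f_t=c_{t-1}p_t-c_tp_{t+1}$ also holds at $t=1$, with $c_0=0$.

If $a_t,a_{t+1}\le\delta\le\frac12$, then (10) gives
$$1\le c_t/c_{t-1}\le e^{3\delta^2}.\tag{11}$$

**Lemma D.2.** *Suppose that (10) holds at times $t,t+1,t+2$, and that $a_t,\dots,a_{t+3}\le\delta\le\frac12$. Suppose also that $a_t-a_{t+2}$ and $a_{t+1}-a_{t+3}$ are at least $\delta/(2T)$. If $\Gamma\ge24T\delta^2c_{t+2}$, then*
$$\varphi_{t+2}+\Gamma a_{t+2}\le\varphi_t+\Gamma a_t,\qquad\varphi_{t+2}+\Gamma a_{t+3}\le\varphi_t+\Gamma a_{t+1}.$$

*Proof.* By (11), both $c_{t+1}-c_{t-1}$ and $c_{t+2}-c_t$ are at most $6\delta^2c_{t+2}$. Therefore
$$\varphi_{t+2}-\varphi_t\le a_{t+2}(c_{t+1}-c_{t-1})+a_{t+3}(c_{t+2}-c_t)\le12\delta^3c_{t+2}\le\frac{\Gamma\delta}{2T}.\qquad∎$$

**Convex interpolation.** Suppose that $a_t>a_{t+2}>0$ and $P_t\ge P_{t+2}\ge0$, where the sequences are finite or tend to zero. Join the points $((-1)^ta_t,(-1)^tP_t)$ and $(0,0)$ linearly in order of abscissa, and extend by constants. The result is continuous and nondecreasing. Its integral from $0$ is a convex $C^1$ function $h\ge0$ with
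$$h(0)=0,\qquad h'((-1)^ta_t)=(-1)^tP_t,\qquad|h'|\le\max\{P_1,P_2\}.$$
We call $h$ the *interpolant* of $(P_t)$.

### D.2 Proof of Theorem 3.3

The upper bound is Theorem 3.2.

**The term $1/\sqrt T$.** This is the classical example of [10]. Take $F(x,y)=\max_ix^{(i)}$ on the unit ball of $\mathbb R^T$, start at $x_1=0$, and return the coordinate vector of the smallest maximizing index. The coupling constant is $0$, and the initial scale is $1/\sqrt2\ge\rho$.

Projection onto $\mathcal C$ multiplies the last $T$ coordinates by a common scalar. By induction, $x_t$ is supported on its first $t-1$ coordinates. Thus $\bar x_T^{(T)}=0$, while $\min_xF=-1/\sqrt T$, and $\operatorname{gap}_T\ge1/\sqrt T$. This proves the theorem when $\beta\Lambda<\sqrt T$.

**Parameters.** Now assume $\beta\Lambda\ge\sqrt T$, and set
$$\delta=\sqrt{\frac\Lambda{400\,T}},\qquad\lambda=\min\Big\{\beta,\sqrt{T/\Lambda}\Big\},\qquad c_1=\frac\rho{\sqrt2}.$$
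Then $\delta\le\frac1{20}$, $\lambda\delta\le\frac1{20}$ and $\lambda\ge\sqrt T/\Lambda$. Both players will use the unit disc and play
$$p_2=-p_1=\big(4\delta,\sqrt{1-16\delta^2}\big),\qquad p_t=(s_t(\delta,T),0)\quad(3\le t\le T).$$

Write $z_t=(-1)^ta_t$ for the first coordinate of $p_t$. The losses (3) are
$$f_t=\big((-1)^t\varphi_t,\ c_1p_t^{(2)}\big),\qquad1\le t<T,$$
with $\varphi_t=c_{t-1}a_t+c_ta_{t+1}$. The scalar recursion (10) holds for $t\ge3$, and $c_2\le2c_1/(1-2\delta^2)$. By (11),
$$c_t\le2c_1e^{3(t-1)\delta^2}\le\sqrt2\,\rho\,e^{3\Lambda/400}.$$
The definition of $\Lambda$ gives $\rho\le\sqrt{2eT}\,e^{-\Lambda/2}$. Using $e^s\ge s^2$ with $s=0.49\Lambda$, we obtain
$$24T\delta^2c_t\le\frac{48\sqrt e}{400}\,\Lambda\sqrt T\,e^{-0.49\Lambda}\le\frac{\sqrt T}\Lambda\le\lambda.\tag{12}$$

**The objective.** For $t<T$, let
$$P_t=\varphi_t+\lambda a_t,\qquad Q_t=\varphi_t+\lambda a_{t+1}.$$
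Neither sequence increases from $t$ to $t+2$. For $t\ge3$, this follows from Lemma D.2 and (12). For $t=1,2$, it follows from $c_4\le\frac83c_1$, which gives
$$\max\{\varphi_3,\varphi_4\}\le\tfrac32\delta c_4\le4\delta c_1\le\min\{\varphi_1,\varphi_2\}.$$

Let $h_1,h_2$ be the interpolants of $(P_t),(Q_t)$, and define
$$F(x,y)=h_1(x^{(1)})-h_2(y^{(1)})+\lambda K_{4\delta}(x^{(1)},y^{(1)})+\frac{c_1}2\Big((x^{(2)})^2-(y^{(2)})^2\Big).$$
This function is $C^1$ and convex-concave, and its coupling constant is at most $\lambda\le\beta$. Since $\varphi_1,\varphi_2\le6\delta c_1$, each partial gradient has first coordinate at most $6\delta c_1+10\lambda\delta<0.61$ and second coordinate at most $c_1<0.36$ in absolute value. So $L=1$ is valid.

By Statement 1 of Lemma D.1,
$$\nabla_xF(p_t,p_t)=f_t=-\nabla_yF(p_{t+1},p_t)\qquad(t<T).$$
Lemma 4.1 shows that the run from $(p_1,p_1)$ has $x_t=y_t=p_t$ for $t\le T$. Its initial scale is $\sqrt2\,c_1=\rho$.

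**The gap.** Let $\bar z$ be the first coordinate of $\bar x_T=\bar y_T$. From $z_1+2z_2=4\delta$ and (9),
$$\bar z\ge\frac\delta8\Big(1-\frac6{T+1}\Big)\ge\frac\delta{16}.$$
The $y$-player can deviate by setting its first coordinate to zero. By Statement 3 of Lemma D.1 and $h_2\ge0=h_2(0)$,
$$\operatorname{gap}_T\ge\frac{\lambda\delta^2}{256}=\frac1{102400}\min\Big\{\frac{\beta\Lambda}T,\sqrt{\frac\Lambda T}\Big\}.\qquad∎$$

### D.3 Proof of Theorem 3.4

**Parameters.** Let $T_0=2$, $\delta_0=1$ and $\Gamma_0=0$. For $k\ge1$, put
$$\varepsilon_k=\frac{\delta_{k-1}}{32},\qquad\delta_k=\frac14\sqrt{\frac{\log T_k}{T_k}},\qquad\lambda_k=\frac{\varepsilon_k}{\delta_k},\qquad\Gamma_k=\Gamma_{k-1}+\lambda_k.$$
Since $\varepsilon_k$ does not depend on $T_k$, we can choose $T_k\ge T_{k-1}+2$ so large that
$$\begin{aligned}&\delta_k\le\delta_{k-1}/8,&&\lambda_k\ge\Gamma_{k-1}+24\cdot4^{T_{k-1}}\,T_k^{1/4},\\&\delta_k(S_{T_k}-6T_k)\ge32S_{T_{k-1}},\qquad&&\psi(T_k)\le\varepsilon_k/1024.\end{aligned}\tag{13}$$
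Set $E_k=\frac32\sum_{j>k}\varepsilon_j$. The first condition gives $E_k\le\delta_k/8$ for all $k\ge0$.

**The trajectory.** Block $0$ consists of $t=1,2$, with $z_1=-1$ and $z_2=1$. For $k\ge1$, block $k$ consists of $T_{k-1}<t\le T_k$, with $z_t=s_t(\delta_k,T_k)$. Write $z_t=(-1)^ta_t$. Then $a_t>a_{t+2}$ for all $t$, and $\delta_k/4\le a_t\le\delta_k$ on block $k$.

Define $c_t$ and $\varphi_t$ by (10), with $c_0=0$ and $c_1=1$. For $t\ge1$, the sequence $c_t$ is nondecreasing and $1\le c_t\le4^t$. For $k\ge1$, (11) gives $c_{T_k}\le4^{T_{k-1}}T_k^{3/16}$. By (13) and $T_k^{1/16}\ge\max\{1,T_k\delta_k^2\}$,
$$\lambda_k\ge24\max\{1,T_k\delta_k^2\}\,c_{T_k},\qquad\Gamma_k\le2\lambda_k.\tag{14}$$

**The objective.** For $t$ in block $k$, let
$$P_t=\varphi_t+\Gamma_ka_t-E_k,\qquad Q_t=\varphi_t+\Gamma_ka_{t+1}-E_k.$$
Since $\varphi_t\ge\delta_k/4$, both numbers are at least $\delta_k/8$. If $k\ge1$, then by (14) both are at most
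$$(2c_{T_k}+\Gamma_k)\,\delta_k\le4\varepsilon_k=\delta_{k-1}/8.$$
Thus $P_t$ and $Q_t$ are positive and tend to zero. They also do not increase from $t$ to $t+2$ when these indices lie in different blocks.

When $t$ and $t+2$ lie in the same block $k$, the same conclusion follows from Lemma D.2 and (14). If $t+3$ lies in the next block, the lemma still applies, because $a_{t+1}-a_{t+3}\ge\delta_k/8\ge\delta_k/(2T_k)$.

Let $h_1,h_2$ be the interpolants of $(P_t),(Q_t)$, and define
$$F(x,y)=h_1(x)-h_2(y)+\sum_{j\ge1}\lambda_jK_{\delta_j}(x,y).$$
The $j$-th summand vanishes at the origin, and its partial derivatives are bounded by $\frac32\varepsilon_j$. The series therefore converges in $C^1$ on $[-1,1]^2$, and $F$ is $C^1$ and convex-concave.

**The run.** Let $t$ lie in block $k$. For $1\le j\le k$ we have $|z_t|,|z_{t+1}|\le\delta_j$, and for $j>k$ we have $|z_t|\ge2\delta_j$. Statements 1 and 2 of Lemma D.1 give
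$$\begin{aligned}\partial_xF(z_t,z_t)&=(-1)^t(P_t-\Gamma_ka_t+E_k)=(-1)^t\varphi_t,\\-\partial_yF(z_{t+1},z_t)&=(-1)^t(Q_t-\Gamma_ka_{t+1}+E_k)=(-1)^t\varphi_t.\end{aligned}$$
These are the losses of Lemma 4.1. Hence the run from $(-1,-1)$ has $x_t=y_t=z_t$ for every $t$.

**The gap.** Let $\bar z=\bar x_{T_k}=\bar y_{T_k}$. By (9) and (13),
$$S_{T_k}\bar z\ge\frac{\delta_k}8(S_{T_k}-3T_k)-2S_{T_{k-1}}\ge\frac{\delta_k}{16}S_{T_k}.$$
Every summand of $F$ contributes a nonnegative amount to $F(\bar z,0)-F(\bar z,\bar z)$. Keeping only the $k$-th coupling term and using Statement 3 of Lemma D.1, we conclude that for every $k\ge1$,
$$\operatorname{gap}_{T_k}\ge F(\bar z,0)-F(\bar z,\bar z)\ge\frac{\lambda_k\delta_k^2}{256}=\frac{\varepsilon_k}{1024}\sqrt{\frac{\log T_k}{T_k}}\ge\psi(T_k)\sqrt{\frac{\log T_k}{T_k}}.\qquad∎$$
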